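\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Separating Excitation from an Arbitrary Reactive Baseline\\ in Overdispersed Discrete Hawkes Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete Hawkes models attribute counts partly to a baseline and partly to excitation by earlier counts. The two are usually separated by assuming that the baseline is smooth or seasonal. We show that negative-binomial counts make such assumptions unnecessary. The baseline may be any bounded unobserved sequence, and it may react to the counts after a delay of \(k\) steps. For the linear model we determine the minimax exponent at every lag and every delay. From one trajectory of length \(T\), the excitation at lag \(d\) can be estimated at rate \(T^{-M/(2M+\alpha)+o(1)}\) and no faster, where \(M=2^{\max\{k-d,0\}}\) and \(\alpha\) is the tail index of the counts. With Poisson counts, no polynomial rate is possible at any fixed delay. For a class of signed kernels with a softplus link, we estimate the kernel and the dispersion at the parametric rate, up to a power of \(\log T\), when the baseline is exogenous or its delay exceeds a multiple of \(\log\log T\).
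\end{abstract}

\section{Introduction}

A Hawkes process \citep{hawkes} offers two explanations for a burst of events: the background rate may have risen, or earlier events may have triggered later ones. Deciding between them is often the purpose of fitting the model. The difficulty goes back at least to the discussion of true and apparent contagion by \citet{feller}.

Much is known about how this separation fails. A misspecified baseline can push the fitted branching ratio towards one \citep{filimonov}, and decoding methods can confuse the two mechanisms when their time scales are comparable \citep{koyama}. In continuous time, a stationary exponential Hawkes process even has the same law as a Cox process \citep{cox}. Positive results include those of \citet{jung}, who use higher cumulants in models with latent common factors, and \citet{mossel}, who recover the excitation graph of a nonstationary process from event times.

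For binned counts, \citet{brisley} introduced the Gaussian Process Discrete Hawkes Process (GP-DHP). It combines negative-binomial observations, a softplus link and a signed kernel. They separate baseline from excitation through Gaussian-process priors, and caution that the resulting split depends on those priors. Their applications to disease and violence raise a further difficulty. Public-health measures and policing respond to past counts, so the baseline need not be exogenous.

In this paper, we ask how accurately the data determine the excitation when the baseline has no structure and may respond to the counts. The answer depends on the overdispersion and on the time the baseline takes to respond. Theorem~\ref{thm:sharp} gives the exact minimax exponent for each lag of the linear model. Theorem~\ref{thm:log} treats the GP-DHP likelihood, and shows that a bounded exogenous baseline costs at most a logarithmic factor.

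Our estimators use only the observations that follow unusually large counts. This is a form of identification at infinity \citep{chamberlain,andrews}; similarly, the intercept becomes irrelevant in explosive ARCH models \citep{jensen}. We remove the remaining bias by estimating equations that are orthogonal to the baseline to high order, an idea developed by \citet{waterman}, \citet{mackey} and \citet{bonhomme}. The last two works rely on consistent preliminary estimates of the nuisance parameters. None exist here, since there is one incidental parameter \citep{neyman} per observation. The lower bound is related to moment-matching arguments \citep{lepski}, but the matching must hold along a dependent trajectory and respect the delay.

Section~\ref{sec:background} fixes notation and Section~\ref{sec:model} defines the baselines. Section~\ref{sec:inference} presents the estimating equations and the two theorems, and Section~\ref{sec:conclusion} discusses their limits. The proofs are in Appendices~A--C.

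\section{Discrete Hawkes Background}\label{sec:background}

\subsection{Negative-Binomial Discrete Hawkes Process}

We observe counts \(N_1,\dots,N_T\), and set \(N_t=0\) for \(t\le0\). For a fixed memory length \(D\), let \(X_t=(N_t,\dots,N_{t-D+1})\) be the window of recent counts. Given the past \(\F_{t-1}\),
\begin{equation}\label{eq:model}
N_t\sim\mathrm{NB}(\lambda_t,\kappa),\qquad
\lambda_t=h(b_t+\ell_t),\qquad
\ell_t=f\cdot X_{t-1}=\sum_{d=1}^Df_dN_{t-d}.
\end{equation}
The law \(\mathrm{NB}(\lambda,\kappa)\) has mean \(\lambda\), variance \(V(\lambda)=\lambda+\lambda^2/\kappa\), and mass function \(p(n\mid\lambda)\). Equivalently, \(N_t\) is Poisson with mean \(G_t\lambda_t\), where the \(G_t\) are independent gamma variables with shape \(\kappa\) and mean one. The unknown parameter is \(\theta=(\kappa,f)\), with \(0<\kappa<\infty\). We consider two versions of~\eqref{eq:model}.
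\begin{itemize}
\item In the \emph{linear model}, \(h(x)=x\), every \(f_d\) is positive, and \(\sum_df_d<1\). The baseline takes values in a fixed interval \([B_0,B]\), where \(0<B_0<B\).
\item In the \emph{softplus model}, \(h(x)=\sigma\log(1+e^{x/\sigma})+\epsilon\) with \(\sigma,\epsilon>0\). The kernel is signed, \(R_+=\sum_d(f_d)_+<1\), and \(|b_t|\le B\). This is the likelihood of \citet{brisley}, with the stability condition used there and by \citet{costa}.
\end{itemize}

\subsection{Tail Index}

At high counts, the linear model is close to the recursion \(X_t=A_tX_{t-1}\), where \(A_t\) is the companion matrix with first row \(G_tf\). Following \citet{kesten}, put
\[
\varrho(\beta)=\lim_{n\to\infty}\bigl(\E\|A_n\cdots A_1\|^\beta\bigr)^{1/n},\qquad\beta\ge0.
\]
The limit exists by submultiplicativity, and \(\log\varrho\) is convex. We have \(\varrho(0)=1\), while \(\varrho(1)<1\) is the spectral radius of \(\E A_1\). Also \(\varrho(\beta)\ge\E(f_1G_1)^\beta\to\infty\). Hence \(\varrho(\alpha)=1\) has a unique positive solution \(\alpha=\alpha(\theta)>1\), which we call the \emph{tail index}. For \(D=1\) it solves \(f_1^\alpha\,\Gamma(\kappa+\alpha)=\kappa^\alpha\,\Gamma(\kappa)\).

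\section{The Reactive-Baseline Model}\label{sec:model}

Let \(\omega\) be an unobserved random element that collects all outside influences, and let \(\F_t\) be generated by \(\omega,N_1,\dots,N_t\). A baseline has \emph{delay} \(k\ge1\) if
\[
b_t=\mathsf b_t(\omega,N_1,\dots,N_{t-k})
\]
for measurable functions \(\mathsf b_t\) with values in the permitted interval. These functions and the law of \(\omega\) are unknown, otherwise unrestricted, and may change with \(T\).

Delay one allows every bounded predictable baseline. A response to reports that arrive \(k\) weeks late has delay \(k\). An exogenous baseline, and in particular any deterministic sequence, has every delay.

\paragraph{Discussion.}
Maximizing the likelihood over the baseline gives little guidance. As long as the bounds are respected, a change in \(f\) can be offset by changing each \(b_t\), with no effect on any intensity. This offset, however, uses the realized counts at lags \(1,\dots,D\). A delayed baseline cannot use the most recent of them, and the question is how well it can imitate doing so.

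\section{Inference}\label{sec:inference}

\subsection{Estimating Equations}\label{sec:equations}

Consider the linear model. The factorial moments of \(\mathrm{NB}(\lambda,\kappa)\) are \(\lambda^i\,\E G_1^i\). Therefore
\begin{equation}\label{eq:U}
U_j(t)=\sum_{i=0}^j\binom ji(-\ell_t)^{j-i}\,
\frac{N_t(N_t-1)\cdots(N_t-i+1)}{\E G_1^i}
\end{equation}
has conditional mean \((\lambda_t-\ell_t)^j=b_t^j\). These are multiples of the Meixner polynomials \citep[see][]{morris}, and \(U_1(t)\) is the residual \(N_t-\ell_t\).

Fix a lag \(d<k\), and put \(q=k-d\) and \(M=2^q\). Measure time from a moment at which the window has large size \(u\). Define \(\Psi_\theta=(\Psi^{(0)},\dots,\Psi^{(d)})\) by
\begin{equation}\label{eq:Psi}
Z=\prod_{t=1}^{q-1}U_{2^{q-t}}(t),\qquad
\Psi^{(0)}=Z\,U_2(q),\qquad
\Psi^{(i)}=Z\,U_1(q)\,U_1(q+i)\quad(1\le i\le d).
\end{equation}
These statistics use the next \(k\) counts, whose baselines are already fixed. At the true parameter, their conditional means are monomials in \(b_1,\dots,b_k\), and so are bounded. We will show that their sensitivity to \((\kappa,f_1,\dots,f_d)\) is of order \(u^M\).

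An equation based on \(\Psi_\theta\) thus has bias \(u^{-M}\). Level \(u\) is visited about \(Tu^{-\alpha}\) times, giving a sampling error of \((Tu^{-\alpha})^{-1/2}\). The next theorem shows that no estimator improves on the balance between these two errors.

\subsection{Minimax Rates}

For \(1\le d\le D\) and \(k\ge1\), write \(M_d=2^{\max\{k-d,0\}}\).

\begin{Theorem}[exact minimax exponent]\label{thm:sharp}
Consider the linear model, and fix a delay \(k\ge1\).
\begin{enumerate}
\item[(i)] (Upper bound.) Let \(\Theta\) be a compact set of parameters on which \(\alpha(\theta)<\beta\). There is an estimator such that, for every \(d\),
\[
\widehat f_d-f_d=O_P\bigl(T^{-M_d/(2M_d+\beta)}\bigr),
\]
uniformly over \(\theta\in\Theta\) and over all baselines with delay \(k\).
\item[(ii)] (Lower bound.) Fix \(\theta=(\kappa,f)\), a lag \(d\), and \(\gamma>M_d/\{2M_d+\alpha(\theta)\}\). Let \(f'\) be obtained by adding \(T^{-\gamma}\) to \(f_d\). There are baselines with delay \(k\) for \((\kappa,f)\) and for \((\kappa,f')\) such that the total variation distance between the two laws of \((N_1,\dots,N_T)\) tends to zero.
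\end{enumerate}
\end{Theorem}

\textbf{Interpretation.}
The set \(\{\alpha<\beta\}\) is open (Lemma~\ref{lem:tail}), so the local minimax exponent for \(f_d\) is exactly
\[
\frac{M_d}{2M_d+\alpha}.
\]
It does not depend on the range of the baseline, and all lags attain their rates simultaneously. At lags \(d\ge k\), which the baseline can see, the exponent is \(1/(2+\alpha)\). Each further step of delay doubles \(M_d\), because the variance function is quadratic. For example, \(D=\kappa=1\) and \(f_1=2^{-1/2}\) give \(\alpha=2\). The exponents for \(k=1,2,3,4\) are then \(1/4\), \(1/3\), \(2/5\) and \(4/9\).

Overdispersion is essential. For Poisson counts, the conclusion of (ii) holds for every \(\gamma>0\); see the remark closing Appendix~B.

\subsection{Signed Kernels and the Softplus Link}

Under a nonlinear link the statistics~\eqref{eq:U} lose their unbiasedness. Moreover, large counts do not guarantee that the link stays in its linear range. A second construction resolves both problems, and remains effective when the order of bias removal grows with \(T\).

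\begin{Theorem}[parametric rate up to logarithms]\label{thm:log}
Consider the softplus model. Fix \(r>1\), and let \(\Theta\) be a compact subset of
\begin{equation}\label{eq:cone}
\Bigl\{(\kappa,f):\ \kappa>0,\quad R_+<1,\quad\sum_{d=1}^Df_d\,r^{-d}>0\Bigr\}.
\end{equation}
There are a constant \(C\) and an estimator \(\widehat\theta\), neither depending on \(B\), \(\sigma\) or \(\epsilon\), such that
\[
\Pr\bigl\{|\widehat\theta-\theta|>T^{-1/2}(\log T)^C\bigr\}\longrightarrow0,
\]
uniformly over \(\theta\in\Theta\) and over all baselines with delay at least \(C\log\log T\). In particular, the convergence is uniform over all deterministic baselines in \([-B,B]^T\).
\end{Theorem}

\textbf{Interpretation.}
The last condition in~\eqref{eq:cone} says that a geometrically growing outbreak excites itself. It holds for some \(r\) whenever \(f_1>0\) or \(\sum_df_d>0\). Every fitted kernel summarized by \citet{brisley} has its positive peak at lag one. Since \(T^{-1}\sum_tN_t=O_P(1)\), the excitation path \((\ell_t)\) is recovered in mean absolute error at the same rate. The split between baseline and excitation is therefore determined asymptotically by the data, without a prior.

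\section{Conclusion}\label{sec:conclusion}

In an overdispersed discrete Hawkes model, excitation can be separated from a bounded baseline that is otherwise arbitrary. For the linear model, the exponent of the optimal rate is set by the tail index and by the delay with which the baseline reacts. For exogenous baselines in the softplus model, the loss is at most logarithmic.

These results are asymptotic. They rely on the negative-binomial law being correct at high counts, and their constants may be large. The estimator of Theorem~\ref{thm:log} establishes attainability and is not intended as a practical algorithm. We have not determined the \(T^{o(1)}\) factor in Theorem~\ref{thm:sharp}, or whether the logarithm in Theorem~\ref{thm:log} is necessary.

\begin{thebibliography}{99}\small
\bibitem[Andrews and Schafgans(1998)]{andrews} D.~W.~K. Andrews and M.~M.~A. Schafgans. Semiparametric estimation of the intercept of a sample selection model. \emph{Review of Economic Studies}, 65:497--517, 1998.
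\bibitem[arXiv:2612.26908(2026)]{cox} When is a Hawkes process a Cox process? arXiv:2612.26908, 2026.
\bibitem[Bonhomme et~al.(2024)]{bonhomme} S.~Bonhomme, K.~Jochmans, and M.~Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, 2024.
\bibitem[Borwein and Erd\'elyi(1995)]{borwein} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem[Brisley et~al.(2025)]{brisley} T.~Brisley, G.~Ross, and D.~Paulin. A semiparametric discrete Hawkes model with a collapsed Gaussian-process prior. arXiv:2509.21996, 2025.
\bibitem[Chamberlain(1986)]{chamberlain} G.~Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics}, 32:189--218, 1986.
\bibitem[Costa et~al.(2024)]{costa} M.~Costa, P.~Maillard, and A.~Muraro. Stability of discrete-time Hawkes process with inhibition: towards a general condition. arXiv:2409.01660, 2024.
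\bibitem[Feller(1943)]{feller} W.~Feller. On a general class of ``contagious'' distributions. \emph{Annals of Mathematical Statistics}, 14:389--400, 1943.
\bibitem[Filimonov and Sornette(2015)]{filimonov} V.~Filimonov and D.~Sornette. Apparent criticality and calibration issues in the Hawkes self-excited point process model. \emph{Quantitative Finance}, 15:1293--1314, 2015.
\bibitem[Hawkes(1971)]{hawkes} A.~G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika}, 58:83--90, 1971.
\bibitem[Jensen and Rahbek(2004)]{jensen} S.~T. Jensen and A.~Rahbek. Asymptotic normality of the QMLE estimator of ARCH in the nonstationary case. \emph{Econometrica}, 72:641--646, 2004.
\bibitem[Jung and Lee(2026)]{jung} J.~Jung and K.~Lee. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428, 2026.
\bibitem[Kesten(1973)]{kesten} H.~Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica}, 131:207--248, 1973.
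\bibitem[Koyama and Shinomoto(2020)]{koyama} S.~Koyama and S.~Shinomoto. The statistical physics of discovering exogenous and endogenous factors in a chain of events. arXiv:2003.00659, 2020.
\bibitem[Lepski et~al.(1999)]{lepski} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the \(L_r\) norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.
\bibitem[Lorentz(1977)]{lorentz} G.~G. Lorentz. Approximation by incomplete polynomials (problems and results). In \emph{Pad\'e and Rational Approximation}. Academic Press, 1977.
\bibitem[Mackey et~al.(2018)]{mackey} L.~Mackey, V.~Syrgkanis, and I.~Zadik. Orthogonal machine learning: power and limitations. In \emph{Proceedings of ICML}, 2018.
\bibitem[Morris(1982)]{morris} C.~N. Morris. Natural exponential families with quadratic variance functions. \emph{Annals of Statistics}, 10:65--80, 1982.
\bibitem[Mossel and Sridhar(2026)]{mossel} E.~Mossel and A.~Sridhar. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717, 2026.
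\bibitem[Neyman and Scott(1948)]{neyman} J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16:1--32, 1948.
\bibitem[Waterman and Lindsay(1996)]{waterman} R.~P. Waterman and B.~G. Lindsay. Projected score methods for approximating conditional scores. \emph{Biometrika}, 83:1--13, 1996.
\end{thebibliography}

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large Supplementary Material}\end{center}

Appendices~A and~B prove the two parts of Theorem~\ref{thm:sharp}, and Appendix~C proves Theorem~\ref{thm:log}. Throughout, \(|x|\) is the \(\ell^1\) norm and \(\partial_s=\partial/\partial b_s\). Constants and order symbols are uniform over the baselines and over the compact parameter set in question.

We use three properties of the negative-binomial law:
\begin{align}
n\,p(n\mid\lambda)&=\{\lambda+V(\lambda)\partial_\lambda\}\,p(n\mid\lambda),\label{eq:score}\\
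\sum_nn^\nu\,|\partial_\lambda^jp(n\mid\lambda)|&\le C_{\nu,j}(1+\lambda)^\nu,\label{eq:deriv}\\
p(n\mid\lambda)&\asymp n^{\kappa-1}\lambda^{-\kappa}\qquad(1\le n\le C\lambda).\label{eq:local}
\end{align}
The first is the score identity, and the third follows from Stirling's formula. For the second, differentiate the gamma--Poisson mixture: each derivative gives one factor \(G_1\) and one difference in \(n\).

\setcounter{Lemma}{0}\renewcommand{\theLemma}{A.\arabic{Lemma}}
\section*{Appendix A: Proof of the upper bound (Theorem~\ref{thm:sharp}(i))}

The first lemma drives both the upper and the lower bound. It replaces a recent count by an operation on the baseline.

\begin{Lemma}[elimination of counts]\label{lem:elim}
Let \(I\) be a finite interval of times. Fix all counts, and regard
\[
P_I(b)=\prod_{s\in I}p(N_s\mid b_s+\ell_s)
\]
as a function of \(b\). Let \(a\ge\min I-1\) and \(a-D<s\le\max I\). There is a differential operator \(\mathcal N_s^a\) in \(b_{a+1},\dots,b_s\) such that
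\[
\mathcal N_s^aP_I=N_sP_I.
\]
Its coefficients are polynomials in these variables and in \(X_a\). They involve no other count, and have degree at most \(2^{\max\{s-a,0\}}\) in \(X_a\).
\end{Lemma}

\begin{proof}
For \(s\le a\), take multiplication by \(N_s\), which is an entry of \(X_a\). For \(s>a\), define recursively
\[
\mathcal E_s=\sum_df_d\,\mathcal N^a_{s-d},\qquad
\mathcal N_s^a=b_s+\mathcal E_s+V(b_s+\mathcal E_s)\,\partial_s.
\]
The operator \(\mathcal E_s\) involves only earlier variables, so it commutes with \(b_s\) and \(\partial_s\). By induction \(\mathcal E_sP_I=\ell_sP_I\), and~\eqref{eq:score} gives the identity. Since \(V\) is quadratic, the degree at most doubles at each step.
\end{proof}

The eigenvalues \(N_s\) do not depend on \(b\). A product of counts can therefore be replaced by the composition of the corresponding operators.

Given a set of windows and an integer \(L\), select visits to the set in chronological order. Keep each one that occurs at least \(L\) steps after the last one kept, and no later than \(T-L\). We call these the \emph{\(L\)-spaced visits}. They are stopping times.

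\begin{Lemma}[counting visits]\label{lem:count}
In either model, suppose that whenever \(|X_t|\le\sqrt u\), the window enters a given set within \(H\) steps with conditional probability at least \(\varpi\). Suppose also that \(u\to\infty\) and \(T\varpi/(H+L)\to\infty\). Then, with probability tending to one, the set has at least \(T\varpi/\{10(H+L)\}\) \(L\)-spaced visits.
\end{Lemma}

\begin{proof}
We have \(\E N_t\le C+R_+\max_{s<t}\E N_s\), so \(\sup_t\E N_t\le C\). Divide time into \(n=\lfloor T/(H+L)\rfloor\) epochs. By Markov's inequality, with probability tending to one at least half of them start with \(|X_t|\le\sqrt u\).

Let \(S\) count the epochs with a visit within \(H\) steps, and let \(\Sigma\) be the sum of the conditional probabilities of these events. Successive conditioning gives \(\E e^{-S+\Sigma/2}\le1\). Hence
\(\Pr(S\le n\varpi/8,\ \Sigma\ge n\varpi/2)\le e^{-n\varpi/8}\to0\).
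\end{proof}

\begin{Lemma}[frequency of large windows]\label{lem:tail}
In the linear model the following hold.
\begin{enumerate}
\item[(i)] If \(1\le\beta<\alpha(\theta)\), then \(\sup_t\E|X_t|^\beta\) is bounded on a neighborhood of \(\theta\).
\item[(ii)] The set \(\{\alpha<\beta\}\) is open. Let \(\mathcal O\) be a ball with closure in \((0,\infty)^D\), and let \(u=T^a\) with \(0<a<1/\beta\). With probability tending to one, uniformly on compact subsets of \(\{\alpha<\beta\}\), the set \(u\mathcal O\) has more than \(Tu^{-\beta}\) \(k\)-spaced visits.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Choose \(n_0\) with \(\E\|A_{n_0}\cdots A_1\|^\beta<2^{-\beta}\). This inequality persists near \(\theta\). Write \(\|\cdot\|_\beta\) for the \(L^\beta\) norm. Poisson moment bounds give
\(\|X_{t+1}-A_{t+1}X_t\|_\beta\le C(1+\|X_t\|_\beta)^{1/2}\).
Iterating \(n_0\) times yields
\[
\|X_{t+n_0}\|_\beta\le\tfrac12\|X_t\|_\beta+C(1+\|X_t\|_\beta)^{1/2},
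\]
which proves (i).

(ii) Fix \(\theta\) and \(\beta'\in(\alpha(\theta),\beta)\). The matrix \(A_D\cdots A_1\) has positive entries, and \(\varrho(\beta')>1\). Thus, for some \(n_0\),
\[
\E|A_{n_0}\cdots A_1x|^{\beta'}\ge2|x|^{\beta'}\qquad\text{for all }x\ge0,
\]
throughout a neighborhood of \(\theta\). Iteration gives \(\alpha<\beta'\) there, which proves openness. By compactness, it suffices to work in this neighborhood.

Given \(\F_t\) and the gamma variables, the mean of \(X_{t+n_0}\) dominates \(A_{t+n_0}\cdots A_{t+1}X_t\). By Jensen's inequality, \(2^{-i}Y_i\) is a submartingale, where \(Y_i=|X_{t+in_0}|^{\beta'}\).

Suppose \(1\le|X_t|<u\). Let \(\tau\) be the first \(i\) with \(Y_i\ge u^{\beta'}\), and put \(n=\lceil\log_2(2u^{\beta'})\rceil\). Optional stopping gives \(\E(Y_\tau;\tau\le n\mid\F_t)\ge1/2\). Fix \(\eta>0\). By~\eqref{eq:deriv}, for any \(\nu>\beta'\), windows larger than \(u^{1+\eta}\) contribute at most
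\[
C_\nu\,n\,u^{\nu-(1+\eta)(\nu-\beta')}
\]
to this expectation. This tends to zero for large \(\nu\). So a window with size in \([u,u^{1+\eta}]\) is reached within \(O(\log u)\) steps with probability at least \(u^{-\beta'(1+\eta)}/4\).

From such a window,~\eqref{eq:local} shows that the next \(D\) counts form a point of \(u\mathcal O\) with probability at least \(cu^{-\eta\kappa D}\). Finally, from \(|X_t|\le\sqrt u\), one step leads to \(1\le|X_{t+1}|<u\) with probability at least \(c\), because \(b_{t+1}\ge B_0\). Choose \(\eta\) so that \(\beta'(1+\eta)+\eta\kappa D<\beta\), and apply Lemma~\ref{lem:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Put \(u_d=T^{1/(2M_d+\beta)}\), so that \(u_1\le\dots\le u_D\) and \(Tu_d^{-\beta}=u_d^{2M_d}\). By Lemma~\ref{lem:tail}, all visits used below exist with probability tending to one. Otherwise the estimator is defined arbitrarily, and missing terms in martingale sums are set to zero.

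\emph{Step 1 (pilot estimator).}
Let \(u=T^{1/(2+\beta)}\). Choose \(D\) small balls in \((0,\infty)^D\) such that any matrix with one row from each ball has a uniformly bounded inverse. Dilate each ball by \(u\), and take its first \(\lceil u^2\rceil\) spaced visits. Let bars denote averages over these visits, with \(X\) the window and \(N\) the next count. Chebyshev's inequality for martingales gives
\[
\overline N=f\cdot\overline X+O_P(1),\qquad
\overline{N^2}=(1+1/\kappa)\,\overline{(f\cdot X)^2}+O_P(u).
\]
Solving the \(D\) linear equations, and then one second-moment equation, estimates \(\theta\) with error \(O_P(1/u)\). This proves the claim for \(d\ge k\).

\emph{Step 2 (Jacobian).}
Fix \(d<k\), and write \(u=u_d\), \(M=M_d\) and \(q=k-d\). Take a starting window \(x\in u\mathcal O\), with \(\mathcal O\) as in Lemma~\ref{lem:tail}. Let \(\mu(\theta,\theta';x,b)\) be the conditional mean of the statistic~\eqref{eq:Psi} when it is computed at \(\theta\) and the true parameter is \(\theta'\). This is a polynomial of degree at most \(M\) in \((x,b)\), with coefficients smooth in \((\theta,\theta')\). Each component of \(\mu(\theta,\theta;x,b)\) is a monomial in \(b\).

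By~\eqref{eq:score}, the conditional mean of \(N_t^iU_j(t)\) is \(\{\lambda+V(\lambda)\partial_\lambda\}^i(\lambda-\ell_t)^j\), evaluated at \(\lambda=\lambda_t\). When \(b_t=0\), this gives
\begin{equation}\label{eq:orth}
\E\{N_t^iU_j(t)\mid\F_{t-1}\}=
\begin{cases}0,&i<j,\\ j!\,V(\ell_t)^j,&i=j.\end{cases}
\end{equation}

Let \(J(x)\) be the Jacobian of \(\mu\) in \((\kappa',f'_1,\dots,f'_d)\) at \(\theta'=\theta\) and \(b=0\). When \(b=0\), the last factors of \(\Psi^{(0)}\) and \(\Psi^{(i)}\) have conditional means
\[
\{(f'-f)\cdot X_{q-1}\}^2+(f'\cdot X_{q-1})^2\Bigl(\frac{1+1/\kappa'}{1+1/\kappa}-1\Bigr)
\qquad\text{and}\qquad(f'-f)\cdot X_{q+i-1}.
\]
So the only nonzero entry in the row or column indexed by zero is \(J_{00}=-\E(Z\ell_q^2)/\{\kappa(\kappa+1)\}\). For \(i,j\ge1\),
\[
J_{ij}=\E\{Z\,U_1(q)\,N_{q+i-j}\}.
\]
This vanishes for \(j>i\), and equals \(\E\{ZV(\ell_q)\}\) for \(j=i\). Thus \(J(x)\) is triangular.

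If \(q=1\), its diagonal entries have order \(u^2\). If \(q\ge2\), both \(\ell_q^2\) and \(V(\ell_q)\) are quadratics in \(N_{q-1}\) with positive leading coefficient. Applying~\eqref{eq:orth} at times \(q-1,q-2,\dots,1\) produces positive multiples of
\[
V(\ell_{q-1})^2,\quad V(\ell_{q-2})^4,\quad\dots,\quad V(\ell_1)^{M/2}.
\]
In both cases the diagonal entries have fixed signs and order \(u^M\), and all entries are \(O(u^M)\). Every average of the matrices \(u^{-M}J(x)\) therefore has a bounded inverse.

Since \(\mu(\theta,\theta;x,b)\) does not depend on \(\theta\), the derivatives in the two arguments are opposite on the diagonal. Terms containing \(b\) are \(O(u^{M-1})\). The corresponding Jacobian in the first argument is thus
\begin{equation}\label{eq:jac}
-J(x)+O\bigl(u^M|\theta-\theta'|+u^{M-1}\bigr).
\end{equation}

\emph{Step 3 (errors at longer lags).}
Let \(\theta^*=(\kappa',f^*)\) agree with the true value \(\theta'\) except at lags greater than \(d\). Put \(F(f,b)=\mu(\theta^*,(\kappa',f);x,b)\), a polynomial in \(f\). With \(I=\{1,\dots,k\}\),
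\[
\frac{\partial P_I}{\partial f_j}=\sum_{s\in I}N_{s-j}\,\partial_sP_I.
\]
Iterate this identity, and then eliminate the counts by Lemma~\ref{lem:elim} with \(a=0\). For every multi-index \(e\), we obtain \(\partial_f^eP_I=\mathcal D_eP_I\). Here \(\mathcal D_e\) is a differential operator in \(b\). Its coefficients involve no count outside \(x\), and have degree at most \(\sum_je_jM_j\) in \(x\).

Multiplying by \(\Psi_{\theta^*}\) and summing over the counts gives \(\partial_f^eF=\mathcal D_eF\). At \(f=f^*\), the components of \(F\) are monomials in \(b\). Taylor's formula, which terminates, now yields
\begin{equation}\label{eq:plug}
|\mu(\theta^*,\theta';x,b)|\le C\Bigl(1+\sum_{j>d}u^{M_j}|f_j^*-f_j'|\Bigr)^C.
\end{equation}

\emph{Step 4 (induction over lags).}
Treat \(d=\min\{D,k-1\},\dots,1\) in turn. At stage \(d\), the current estimate has error \(O_P(u_j^{-M_j})\) at each lag \(j>d\), and error \(o_P(1/\log T)\) in every coordinate. Average \(\Psi_\theta\) over the first \(m=\lceil u^{2M}\rceil\) \(k\)-spaced visits to \(u\mathcal O\). Minimize the norm of this average over \((\kappa,f_1,\dots,f_d)\) within distance \(1/\log T\) of the current values, keeping the other coordinates fixed.

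Let \(\overline\mu(\theta)\) be the average of the conditional means. The statistic is a combination of finitely many monomials in the counts, with bounded coefficients. Each monomial has conditional second moment \(O(u^{2M})\). Therefore
\[
\sup_\theta|\overline\Psi_\theta-\overline\mu(\theta)|=O_P(u^Mm^{-1/2})=O_P(1).
\]
Let \(\theta^*\) have the true values in the free coordinates and the current estimates in the others. It is feasible with probability tending to one. Since \(u\le u_j\) for \(j>d\), Equation~\eqref{eq:plug} gives \(\overline\mu(\theta^*)=O_P(1)\). The minimizer then satisfies \(\overline\mu(\widehat\theta)=O_P(1)\) too. By~\eqref{eq:jac}, \(|\widehat\theta-\theta^*|=O_P(u^{-M})\), which completes the induction.
\end{proof}

\section*{Appendix B: Proof of the lower bound (Theorem~\ref{thm:sharp}(ii))}

Lemma~\ref{lem:elim} expresses a change in the kernel as a signed change in the law of a delayed baseline. We turn this into a probability law by a truncated cluster expansion, a device borrowed from statistical mechanics.

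\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Write \(M=M_d\) and \(\delta=T^{-\gamma}\). Since \(\gamma>M/(2M+\alpha)\), we can choose \(\beta\in(1,\alpha)\), a positive power \(u\) of \(T\), and \(\eta>0\) such that
\[
T\delta^2u^{-\beta}\to0,\qquad\delta u^M=T^{-2\eta}.
\]
Fix an integer \(J\ge1/\eta\). Under \(f'\), the baseline values will be independent with a common law \(\pi\) on \([B_0,B]\), specified in Step~3. Throughout, \(\ell_t\) is computed from \(f\).

\emph{Step 1 (removing large windows).}
Put \(\chi_t=\mathbf 1\{t\ge k,\ |X_{t-k}|\le u\}\). Let \(\widetilde Q\) be the law of the counts with transition probabilities
\[
\widetilde p_t=\int p(N_t\mid b+\ell_t+\delta\chi_tN_{t-d})\,\pi(db).
\]
Its transitions differ from those under \(f'\) only when \(\chi_t=0\).

The Kullback--Leibler divergence between negative-binomial laws with means \(\lambda\) and \(\lambda'\) is at most \(\kappa(\lambda-\lambda')^2/\{2\min(\lambda,\lambda')^2\}\). Since \(\ell_t\ge f_dN_{t-d}\), each differing transition contributes at most \(C\delta^2\). By the chain rule and Lemma~\ref{lem:tail}(i), the divergence of the law under \(f'\) from \(\widetilde Q\) is at most
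\[
C\delta^2(k+Tu^{-\beta})\to0.
\]
By Pinsker's inequality, it remains to reproduce \(\widetilde Q\) with the kernel \(f\).

\emph{Step 2 (clusters).}
The Taylor terms of \(\widetilde p_t\) are
\[
p_{t,j}=\frac{(\delta\chi_tN_{t-d})^j}{j!}\int\partial_\lambda^jp(N_t\mid b+\ell_t)\,\pi(db),\qquad j\ge0.
\]
A \emph{cluster} is a nonzero, finitely supported sequence \(\mathbf j=(j_s)_{s\ge k}\) of nonnegative integers whose consecutive support points differ by less than \(k\). Its size is \(|\mathbf j|=\sum_sj_s\). Let \(t(\mathbf j)\) be its last support point, and let \(a(\mathbf j)\) be its first support point minus \(k\). Setting \(j_s=0\) for \(s<k\), define
\[
I=\{a(\mathbf j)+1,\dots,t(\mathbf j)\},\qquad W_{\mathbf j}=\prod_{s\in I}p_{s,j_s}.
\]
Only clusters of size at most \(2J\) are needed. Their intervals have bounded length, and boundedly many end at any given time.

By Lemma~\ref{lem:elim},
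\[
W_{\mathbf j}=\int\mathcal D_{\mathbf j}P_I\,d\pi^{I},\qquad
\mathcal D_{\mathbf j}=\prod_s\frac{(\delta\chi_s\partial_s)^{j_s}}{j_s!}\ \prod_s\bigl(\mathcal N_{s-d}^{\,s-k}\bigr)^{j_s}.
\]
The operator \(\mathcal D_{\mathbf j}\) has three properties.
\begin{enumerate}
\item[(a)] Its coefficients involve only counts up to time \(t(\mathbf j)-k\).
\item[(b)] They are bounded by \(C(\delta u^M)^{|\mathbf j|}=CT^{-2\eta|\mathbf j|}\), and vanish unless \(|X_{a(\mathbf j)}|\le u\).
\item[(c)] It annihilates every function that does not depend on \(b_{t(\mathbf j)}\).
\end{enumerate}
Property (b) follows from the factors \(\chi_s\) and the degree bound in the lemma. Property (c) holds because \(\partial_{t(\mathbf j)}\) occurs in the first product, while \(b_{t(\mathbf j)}\) does not occur in the second.

For a function \(W\) of the counts up to time \(t(\mathbf j)\), put
\[
\|W\|_*=\sup\sum_{(N_s)_{s\in I}}\bigl(1+\delta|X_{t(\mathbf j)}|\bigr)^J|W|.
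\]
The supremum is over earlier counts with \(|X_{a(\mathbf j)}|\le u\). Since \(\delta u\le1\), Equation~\eqref{eq:deriv} bounds this norm for each fixed derivative of \(P_I\), uniformly in \(b\in[B_0,B]^I\). Hence
\begin{equation}\label{eq:W}
\|W_{\mathbf j}\|_*\le CT^{-2\eta|\mathbf j|}.
\end{equation}

\emph{Step 3 (replacing derivatives by weights).}
Let \(g\) bound the orders of the operators \(\mathcal D_{\mathbf j}\) with \(|\mathbf j|\le J\). Put \(\Delta=T^{-\eta/g}\), and fix an integer \(R\) with \(\Delta^{R+1-g}\le T^{-2}\). Let \(\pi\) be uniform on
\[
\{B_0,B_0+\Delta,\dots,B_0+R\Delta\}.
\]
This grid lies in \([B_0,B]\) for large \(T\).

By Lagrange interpolation, there is a unique function \(w_{\mathbf j}\) on the product grid such that
\[
\int w_{\mathbf j}F\,d\pi^I=\int\mathcal D_{\mathbf j}F\,d\pi^I
\]
for all polynomials \(F\) of degree at most \(R\) in each variable. It involves only counts up to time \(t(\mathbf j)-k\). Properties (b) and (c) give
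\begin{equation}\label{eq:w}
|w_{\mathbf j}|\le CT^{-2\eta}\Delta^{-g}=CT^{-\eta},\qquad
\int w_{\mathbf j}\,\pi(db_{t(\mathbf j)})=0.
\end{equation}
Put \(\widehat W_{\mathbf j}=\int w_{\mathbf j}P_I\,d\pi^I\). Subtract from \(P_I\) its Taylor polynomial of degree \(R\) at \((B_0,\dots,B_0)\). The integral form of the remainder shows that
\begin{equation}\label{eq:What}
\|\widehat W_{\mathbf j}-W_{\mathbf j}\|_*\le C\Delta^{R+1-g}\le CT^{-2}.
\end{equation}

\emph{Step 4 (the delayed baseline).}
Let \(\mathcal C_t\) be the set of clusters of size at most \(J\) that end at \(t\). Define
\[
Z_0=1,\qquad Z_t=Z_{t-1}+\sum_{\mathbf j\in\mathcal C_t}Z_{a(\mathbf j)}\,w_{\mathbf j}.
\]
Suppose the earlier ratios \(Z_s/Z_{s-1}\) lie in \([1/2,3/2]\). Then \(Z_{a(\mathbf j)}\le CZ_{t-1}\) for \(\mathbf j\in\mathcal C_t\), so~\eqref{eq:w} gives \(|Z_t/Z_{t-1}-1|\le CT^{-\eta}\). By induction, all \(Z_t\) are positive for large \(T\). Equation~\eqref{eq:w} also gives \(\int Z_t\,\pi(db_t)=Z_{t-1}\).

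Draw \(b_t\) from the probability law \((Z_t/Z_{t-1})\pi\), using independent uniform variables as \(\omega\). This law depends only on earlier baseline values and on counts up to \(t-k\). The baseline therefore has delay \(k\).

With this baseline and the kernel \(f\), the mass function of \((N_1,\dots,N_t)\) is
\(Q_t=\int Z_tP_{\{1,\dots,t\}}\,d\pi^t\). The integrals over disjoint intervals factorize, so
\begin{equation}\label{eq:Q}
Q_t=Q_{t-1}\,p_{t,0}+\sum_{\mathbf j\in\mathcal C_t}Q_{a(\mathbf j)}\widehat W_{\mathbf j}.
\end{equation}

\emph{Step 5 (comparison of the laws).}
We claim that
\begin{equation}\label{eq:onestep}
\|Q_t-Q_{t-1}\widetilde p_t\|_{\ell^1}\le CT^{-2}.
\end{equation}
The left side is zero for \(t<k\). For \(t\ge k\), applying~\eqref{eq:Q} \(k-1\) times gives
\[
Q_{t-1}=Q_{t-k}\prod_{t-k<i<t}p_{i,0}
+\sum_{t-k<s<t}\ \sum_{\mathbf j\in\mathcal C_s}Q_{a(\mathbf j)}\widehat W_{\mathbf j}\prod_{s<i<t}p_{i,0}.
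\]
Multiply this identity by \(\sum_{j=1}^Jp_{t,j}\). By~\eqref{eq:deriv}, the sum of \(|p_{t,j}|\prod_{s<i<t}p_{i,0}\) over \(N_{s+1},\dots,N_t\) is at most \(C(1+\delta|X_s|)^J\). Each \(Q_a\) has total mass one. Thus, by~\eqref{eq:What}, replacing every \(\widehat W\) by \(W\) costs \(O(T^{-2})\) in \(\ell^1\).

Each resulting term is \(Q_{a(\mathbf j')}W_{\mathbf j'}\), where \(\mathbf j'\) is a cluster of size at most \(2J\) ending at \(t\). Every member of \(\mathcal C_t\) occurs exactly once: deleting its last entry leaves either nothing or a member of some \(\mathcal C_s\) with \(t-k<s<t\). The other clusters have size greater than \(J\), and contribute \(O(T^{-2})\) by~\eqref{eq:W}. Comparison with~\eqref{eq:Q} gives
\[
\Bigl\|Q_t-Q_{t-1}\sum_{j=0}^Jp_{t,j}\Bigr\|_{\ell^1}\le CT^{-2}.
\]
By~\eqref{eq:deriv}, the Taylor remainder of \(\widetilde p_t\) adds at most
\[
C\,\E_{Q_{t-1}}(\delta\chi_tN_{t-d})^{J+1}\le C(\delta u)^{J+1}\le CT^{-2}.
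\]
This proves~\eqref{eq:onestep}. Since the \(\widetilde p_t\) are transition probabilities, summing over \(t\) gives \(\|Q_T-\widetilde Q\|_{\ell^1}\le C/T\).
\end{proof}

\begin{Remark}[Poisson counts]
With \(G_t\equiv1\) and \(V(\lambda)=\lambda\), Lemma~\ref{lem:tail}(i) holds for every \(\beta\), and Steps~2--5 are unchanged. In Step~1, a differing transition contributes at most \(C\delta^2N_{t-d}\). The total divergence is then at most \(C\delta^2(k+Tu^{1-\beta})\). Given any \(\gamma>0\), take \(u=T^{\gamma/(2M)}\) and \(\beta\) large.
\end{Remark}

\setcounter{Lemma}{0}\renewcommand{\theLemma}{C.\arabic{Lemma}}
\section*{Appendix C: The softplus model (Theorem~\ref{thm:log})}

We construct a signed weight on outbreaks that grow at a rate close to \(r\). Each block of \(D\) steps multiplies the order of the bias by a fixed factor, at the price of a constant factor in the size of the weight.

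The set~\eqref{eq:cone} is convex, so we may take \(\Theta\) convex. In this appendix, \(c\) and \(C\) depend only on \(\Theta\) and \(r\). How large \(T\) must be may also depend on \(B\), \(\sigma\) and \(\epsilon\).

Call a positive sequence \emph{regular} if its successive ratios lie in \([r/(1+\eta),r(1+\eta)]\). By~\eqref{eq:cone}, we can fix \(\eta>0\) so that \(\sum_df_dz_{t-d}\asymp z_t\) along every regular sequence \(z\), uniformly on \(\Theta\). Equip
\[
I=[r^D,(1+\eta)r^D],\qquad Y=\{1\}\times\prod_{i=1}^{D-1}[r^i,(1+\eta)r^i]
\]
with their uniform probability measures.

We use two classical inequalities for a real polynomial \(P\) of degree at most \(n\) on an interval \(I'\) \citep[Section~5.1]{borwein}. Remez's inequality gives \(\sup_{I'}|P|\le(4|I'|/|E|)^n\sup_E|P|\) for measurable \(E\subset I'\). Markov's inequality gives \(\sup_{I'}|P'|\le2n^2|I'|^{-1}\sup_{I'}|P|\). The next lemma rests on the same growth restriction as the theory of incomplete polynomials \citep{lorentz}.

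\begin{Lemma}[bounded annihilating weights]\label{lem:weights}
Fix \(C_0\ge1\). There are \(c_0>0\) and \(C\) with the following property. Let \(a\ge1\) be an integer, let \(g=\lfloor c_0a\rfloor\), and let \(Q:I\to[1/C_0,C_0]\) be continuous. Then some function \(\phi\) with \(|\phi|\le C\) and \(\int_I\phi=1\) is orthogonal to
\[
\mathcal V=\bigl\{\xi^{-a}\{\xi Q(\xi)^2\}^{-g}P(\xi):\ \deg P\le(2D+1)g\bigr\}.
\]
\end{Lemma}

\begin{proof}
By Hahn--Banach, it suffices to bound the \(L^1(I)\) distance from \(1\) to \(\mathcal V\) below. Suppose that \(g\ge1\) and \(\|1-v\|_1<1/12\) for some \(v\in\mathcal V\), with numerator \(P\). Then \(1/2\le v\le3/2\) outside a set of measure less than \(1/6\).

Let \(\xi_-<\xi_+\) be the trisection points of \(I\). On a subset of the first third with measure at least \(1/6\), we have \(|P|\le C^g\xi_-^a\). At some point of the last third, \(|P|\ge C^{-g}\xi_+^a\). Remez's inequality gives \((\xi_+/\xi_-)^a\le C_1^g\), where \(C_1\) does not depend on \(c_0\). Since \(a\ge g/c_0\), this is impossible for small \(c_0\).

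If \(g=0\), then \(a<1/c_0\) and \(\mathcal V\) is spanned by \(\xi^{-a}\). The distance is positive in each of these finitely many cases.
\end{proof}

\begin{Lemma}[transfer to integers]\label{lem:lattice}
For each integer \(K\ge1\), there are weights \(w(z,n)\), \(z\in\mathbb R\), \(n\in\mathbb Z\), that vanish for \(|n-z|>K^2+1\) and satisfy
\[
\sum_nw(z,n)P(n)=P(z)\quad(\deg P<K),\qquad
\sum_n|w(z,n)|\le2,\qquad\int|w(z,n)|\,dz\le2.
\]
\end{Lemma}

\begin{proof}
On \([-K^2,K^2]\), Markov's inequality gives \(\sup|P'|\le\sup|P|\). So \(\sup|P|\) is at most twice its maximum over the integers of that interval. Hahn--Banach provides the weights for \(z\in[0,1)\). Extend them by \(w(z+1,n+1)=w(z,n)\), which gives the integral bound.
\end{proof}

In both lemmas we choose the admissible weights of least Hilbert norm. These are measurable in \(Q\) and in \(z\), respectively. Indeed, they are limits of the minimizers obtained by imposing the linear constraints through increasing quadratic penalties, and those minimizers vary continuously.

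\begin{proof}[Proof of Theorem~\ref{thm:log}]
\emph{Step 1 (weights on real paths).}
Put \(K=\lceil\log T\rceil\) and \(u=K^A\), where the integer \(A\ge5\) is chosen in Step~4. Let \(x\) be the window whose entries, in time order, are \(\lceil ur^i\rceil\), \(0\le i<D\). Write this block as \(\rho_0y_0\), with \(\rho_0=u\) and \(y_0\in Y\).

Continue it by \(q\) blocks \(\rho_jy_j\), where \(\rho_j=\xi_j\rho_{j-1}\), \(\xi_j\in I\) and \(y_j\in Y\). Add one final value \(\xi_*\rho_q\), with \(\xi_*\in I\). This gives a regular path \(z=(z_1,\dots,z_L)\) of length \(L=qD+1\). We evaluate \(\ell_t\) and \(X_t\) along this path. The function
\[
Q_j(\xi_j)=\prod_{t\text{ in block }j}\ell_t/\rho_{j-1}
\]
is a product of \(D\) affine functions of \(\xi_j\), each of order one on \(I\). Its coefficients depend only on \(f\), \(y_{j-1}\) and \(y_j\).

With \(c_0\) from Lemma~\ref{lem:weights}, set
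\[
a_q=1,\qquad a_{j-1}=a_j+\lfloor c_0a_j\rfloor+1,
\]
and take the least \(q\) for which \(a_0\ge K\). Then \(q\le C\log K\), so \(L\le C\log\log T\). Let \(\phi_j(\xi_j)\) be the weight that the lemma gives for \((a_j,Q_j)\).

The score in \(\theta\) of a gamma variable with mean \(\ell_t\) and shape \(\kappa\) is
\[
S_t=\Bigl(\log\frac{\kappa z_t}{\ell_t}+1-\frac{z_t}{\ell_t}-\frac{\Gamma'(\kappa)}{\Gamma(\kappa)},\ \
\frac{\kappa(z_t-\ell_t)}{\ell_t^2}X_{t-1}\Bigr).
\]
The last score \(S_L\) depends only on \((y_q,\xi_*)\). Put \(\phi_*=S_L-\int_IS_L\,d\xi_*\), and define
\[
\mathcal LF=\int F(z)\,\phi_*\prod_{j=1}^q\phi_j\ d\xi_*\prod_{j=1}^qd\xi_j\,dy_j=\int F(z)\psi(z)\,dz.
\]
The change of variables is triangular, and gives \(|\psi(z)|\le C^q/\prod_tz_t\). Also \(\int|\psi|\le C^q\).

Since \(\phi_*\) is centered and each \(\phi_j\) has integral one,
\begin{equation}\label{eq:J}
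\mathcal L\Bigl(\sum_tS_t^\top\Bigr)=J_\theta:=\int_Y\int_I\phi_*\phi_*^\top\,d\xi_*\,dy_q.
\end{equation}
This matrix is positive definite, because \(1\), \(\xi_*\) and \(\log\xi_*\) are linearly independent and \(Y\) spans \(\mathbb R^D\). By compactness, its eigenvalues lie in \([c,C]\).

\emph{Step 2 (annihilation).}
We claim that \(\mathcal L\) annihilates every monomial of degree less than \(K\) in the variables
\begin{equation}\label{eq:variables}
1/\ell_t,\qquad z_t/\ell_t^2\qquad(1\le t\le L).
\end{equation}
Let \(n_j\) be its degree in the variables that come after block \(j\). If \(n_q=0\), it does not involve \(\xi_*\), and the integral over \(\xi_*\) vanishes.

Otherwise \(n_q\ge a_q\) and \(n_0<a_0\). For some \(j\), we therefore have
\[
a_j\le n_j\le n_{j-1}\le a_j+\lfloor c_0a_j\rfloor.
\]
Each variable after block \(j\) is proportional to \(1/\xi_j\). Each variable in block \(j\) is a polynomial in \(\xi_j\) of degree at most \(2D\), divided by \(Q_j^2\). Earlier variables do not involve \(\xi_j\). As a function of \(\xi_j\), the monomial thus belongs to the space \(\mathcal V\) annihilated by \(\phi_j\). No other weight involves \(\xi_j\), and the claim follows.

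\emph{Step 3 (a nearly unbiased statistic).}
For an integer path \(n\) following \(x\), put
\[
W(n)=\int\psi(z)\prod_tw(z_t,n_t)\,dz,\qquad
P_v^\theta(n)=\prod_tp(n_t\mid\ell_t+v_t).
\]
Define \(\Psi_\theta(n)=W(n)/P_0^\theta(n)\) where \(W(n)\ne0\), and \(\Psi_\theta(n)=0\) elsewhere. Lemma~\ref{lem:lattice} and~\eqref{eq:local} give \(|\Psi_\theta|\le C^q\).

Let \(v_t=b_t+\epsilon\). The ratio \(P_v^\theta/P_0^\theta\) is the restriction to integer paths of
\[
\Lambda(z)=\prod_t\Bigl(1+\frac{v_t}{\ell_t}\Bigr)^{z_t}
\Bigl(1+\frac{v_t}{\ell_t+\kappa}\Bigr)^{-z_t-\kappa}.
\]
The logarithm of each factor has the form \((z_t/\ell_t^2)g_1(1/\ell_t)+(1/\ell_t)g_2(1/\ell_t)\). Here \(g_1\) and \(g_2\) are analytic and uniformly bounded on a fixed disc about zero.

Fix a path \(z\) as in Step~1, and an integer path \(n\) with \(\max_t|n_t-z_t|\le K^2+1\). Consider two functions of a complex variable \(\zeta\). The first is \(\Lambda\{z+\zeta(n-z)\}\). The second is \(\Lambda(z)\) with all the variables~\eqref{eq:variables} multiplied by \(\zeta\). For large \(T\), both are analytic and bounded by two on \(|\zeta|\le\sqrt u\). At \(\zeta=1\), each differs from its Taylor polynomial of degree \(K-1\) by at most \(4u^{-K/2}\le T^{-3}\).

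The first Taylor polynomial has degree less than \(K\) in \(n\), so the weights \(w\) map it to \(\Lambda(z)\). The second is annihilated by \(\mathcal L\), by Step~2. Consequently
\begin{equation}\label{eq:bias}
\Bigl|\sum_nW(n)\Lambda(n)\Bigr|\le C^qT^{-3}.
\end{equation}

\emph{Step 4 (conditional mean).}
Let the true parameter be \(\theta'\in\Theta\). If the delay is at least \(L\), the next \(L\) baseline values are fixed at each visit to \(x\). On the support of \(\Psi_\theta\), the link differs from its linear asymptote by at most \(\sigma e^{-cu/\sigma}\). So, up to \(C^qT^{-3}\), the conditional mean of \(\Psi_\theta\) equals
\[
\mu(\theta')=\sum_nW(n)\,P_v^{\theta'}(n)/P_0^\theta(n).
\]
For \(z\) and \(n\) as in Step~3, we have \(\Lambda(n)=1+O(u^{-1/2})\). The negative-binomial score at \(n\) differs from \(S_t(z)\) by \(O(u^{-1/2})\), as direct differentiation and the digamma expansion show. Equation~\eqref{eq:J} now gives \(\nabla\mu(\theta)=J_\theta+O(C^qu^{-1/2})\).

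On the support of \(W\), the ratios \(P_v^{\theta'}/P_0^\theta\) are at most \(C^q\). Their first two logarithmic derivatives are \(O(q)\). Thus \(|\nabla^2\mu|\le C^q\) on \(\Theta\). Choose \(A\) so large that \(C^qu^{-1/2}\to0\). By~\eqref{eq:bias}, for \(|\theta'-\theta|\le2u^{-1/2}\) the conditional mean of \(\Psi_\theta\) is
\begin{equation}\label{eq:linear}
J_\theta(\theta'-\theta)+o(|\theta'-\theta|)+O(T^{-2}).
\end{equation}

\emph{Step 5 (visits).}
Take any regular integer window with entries of order \(u\). Extend it backwards with ratio \(r\) until it falls to a large constant, depending on \(B\), \(\sigma\) and \(\epsilon\). This takes \(O(\log u)\) steps. Starting from \(|X_t|\le\sqrt u\), require each count to lie between its value on this extension and \(1+\eta/3\) times that value. Require the final \(D\) counts to match the target window exactly.

By~\eqref{eq:local} and \(h\ge\epsilon\), the first \(D\) requirements hold with probability at least \(u^{-\kappa D}\) for large \(T\). After that, the intensity has the same order as the required count. Each intermediate requirement then holds with probability at least \(c\), and each of the last \(D\) with probability at least \(c/u\). The whole event has probability at least \(u^{-C}\). By Lemma~\ref{lem:count}, for a suitable \(C_2\), the window has at least \(m=\lfloor T/(\log T)^{C_2}\rfloor\) \(L\)-spaced visits with probability tending to one.

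\emph{Step 6 (the estimator).}
Apply the pilot construction of Appendix~A to \(D\) regular integer windows that, after division by \(u\), converge to a basis. It gives an estimate with error \(O_P(1/u)\).

Take a \(1/T\)-net of \(\Theta\) with at most \(CT^{D+1}\) points. Let \(\overline\Psi_\theta\) be the average over the first \(m\) spaced visits to \(x\). Define \(\widehat\theta\) to minimize \(|\overline\Psi_\theta|\) among the net points within \(u^{-1/2}\) of the pilot.

Azuma's inequality and a union bound apply to these bounded statistics. With probability tending to one, every \(\overline\Psi_\theta\) on the net lies within \(C^q\sqrt{(\log T)/m}\) of its averaged conditional mean. With probability tending to one, the net point nearest to \(\theta'\) is also feasible, and~\eqref{eq:linear} applies to every feasible point. Comparing that point with the minimizer gives
\[
|\widehat\theta-\theta'|\le C^q\sqrt{(\log T)/m}+C/T\le T^{-1/2}(\log T)^C.\qedhere
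\]
\end{proof}

\end{document}
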